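# When Does the Support Settle? An Exact Root Condition for High-Order Deep Unfolding Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

High-order deep unfolding networks apply a linear multistep method to an ordinary differential equation (ODE) whose Euler scheme is ISTA. We determine when such a network changes its support only finitely often on every Lasso problem. For a strongly stable scheme with coprime characteristic polynomials $\rho$ and $\sigma$, this happens if and only if all roots of $\rho+\mu\sigma$ are real and nonnegative for every $\mu\in[0,1]$. Neither strict complementarity nor uniqueness of the minimizer is needed, and in this generality the result appears to be new even for ISTA. For the second-order architecture 2NO, the condition reads $\beta\le0$ and $\sqrt\alpha+\sqrt{-\beta}\le1$. Settling schemes exist in every order of accuracy, but ISTA is the fastest of them. We also prove that the ODE always settles, although it can first visit a quarter of all possible supports.

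## Introduction

We study iterative solvers for

$$\min_{x\in\mathbb R^n}\ \tfrac12\|y-\Phi x\|_2^2+\lambda\|Dx\|_1,\tag{1}$$

where $\Phi\in\mathbb R^{m\times n}$, $\lambda>0$ and $D$ is orthogonal. Replacing $(x,\Phi)$ by $(Dx,\Phi D^\top)$, we may take $D=I$, which gives the Lasso.

Gregor and LeCun (2010) turned the iterative shrinkage-thresholding algorithm (ISTA) for (1) into a trainable network. Kong et al. (2022) viewed each layer as an Euler step for an ODE and replaced it by a linear multistep method. They call the resulting architecture HNO, and its two-step version 2NO.

### Algorithms and Theories of Support Identification

A minimizer $x_*$ is *nondegenerate*, or strictly complementary, if $|[\Phi^\top(y-\Phi x_*)]_i|<\lambda$ whenever $[x_*]_i=0$. Near such a minimizer, ISTA and its inertial variants keep a fixed support and become linear recursions (Tao, Boley, and Zhang 2016; Liang, Fadili, and Peyré 2017). Balavoine, Romberg, and Rozell (2012) proved finite switching for a closely related ODE under the same kind of hypothesis.

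Nondegeneracy fails, for instance, at the breakpoints of the Lasso path. Without it, the support is known to lie eventually between the support of $x_*$ and the set of indices where equality holds above (Hale, Yin, and Zhang 2008; Fadili, Malick, and Peyré 2018). These results allow the indices in between to enter and leave forever. Bareilles and Iutzeler (2020) showed that acceleration can disturb identification.

### Motivation and Main Contributions

The vector field behind HNO has a kink wherever the support changes. Classical orders of accuracy are lost at kinks (Griewank et al. 2017), and a spectral description of the network applies only after the last one. This leads to our question:

*For which HNO coefficients is there always a last change of support?*

We answer it for coefficients that are constant from some layer on.

- We prove that a scheme settles on every Lasso problem exactly when it cannot oscillate on the scalar equations $\dot x=-\mu x$, $0\le\mu\le1$. In particular, ISTA always settles.
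- We find the exact settling region of 2NO. The initialization used by Kong et al. lies outside it.
- We prove a speed barrier. Every scheme that improves on the rate of ISTA at even one curvature changes its support forever on some problem.
- We show that the ODE always settles, and that both the ODE and every settling scheme can first visit $2^{n-2}$ supports.

## Related Work

This section recalls the architecture and the tools from numerical analysis that we build on.

### LISTA and the HNO Architecture

Fix $L\ge\|\Phi\|_2^2$ with $L>0$. Put $M=I-\Phi^\top\Phi/L$, $b=\Phi^\top y/L$ and $\theta=\lambda/L$, so that $0\preceq M\preceq I$. With its initial weights, a LISTA layer is $\mathcal G(x)=\eta_\theta(Mx+b)$, where $\eta_\theta$ is soft thresholding. The fixed points of $\mathcal G$ are the minimizers of (1). The associated ODE is

$$\dot x=f(x):=\mathcal G(x)-x.\tag{2}$$

With constant coefficients, and with the step size absorbed into $\gamma_i$, the HNO update is

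$$x_{t+1}=\sum_{i=0}^{r-1}\xi_i x_{t-i}+\sum_{i=0}^{r-1}\gamma_i f(x_{t-i}).\tag{3}$$

The 2NO update is $x_{t+1}=(1-\beta)x_t+\beta x_{t-1}+\alpha f(x_t)$.

### Root Conditions for Multistep Schemes

Define

$$\rho(z)=z^r-\sum_i\xi_i z^{r-1-i},\qquad \sigma(z)=\sum_i\gamma_i z^{r-1-i},\qquad P_\mu=\rho+\mu\sigma .$$

Let $\mathsf S$ be the shift $(\mathsf Sx)_t=x_{t+1}$. Then (3) reads $\rho(\mathsf S)x=\sigma(\mathsf S)f(x)$. For $f(x)=-\mu x$ it becomes $P_\mu(\mathsf S)x=0$.

Dahlquist (1978) showed that a scalar linear test decides a nonlinear stability property. Our main theorem is a result of this kind for oscillation. For momentum methods on quadratics, the distinction between real and complex roots is familiar (O'Donoghue and Candès 2015). Convergence and cycling of the heavy-ball method on general functions are studied by Goujaud, Taylor, and Dieuleveut (2023) and Pasechnyuk-Vilensky and Takáč (2026). Our question differs from theirs, since a linearly convergent run can change its support forever.

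## Our Positive-Memory Form of HNO

The analysis rests on two reformulations of (3).

### From Deep Unfolding to a Gradient System

Put $w=M^{1/2}x$ and

$$\psi(w)=\tfrac12\|\eta_\theta(M^{1/2}w+b)\|_2^2,\qquad F(w)=\tfrac12\|w\|_2^2-\psi(w).\tag{4}$$

Both functions are convex with 1-Lipschitz gradients, and $\nabla\psi(w)=M^{1/2}\mathcal G(x)$. The function $F$ is a form of the forward-backward envelope (Patrinos and Bemporad 2013). With $k_t=\nabla\psi(w_t)$ and $g_t=\nabla F(w_t)=w_t-k_t$, the update (3) gives

$$P_0(\mathsf S)k+P_1(\mathsf S)g=0.\tag{5}$$

### From Real Roots to Positive Memory

Two monic polynomials of the same degree have a common interlacing exactly when all their convex combinations are real-rooted (Fell 1980; Dedieu 1992). When all $P_\mu$ have nonnegative roots, we use interlacing to rewrite (5) as

$$w_t=\sum_{j=1}^r s_{j,t},\qquad s_{j,t+1}=c_js_{j,t}+\nabla\Psi_j(w_t),\tag{6}$$

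with $c_j\ge0$ and every $\Psi_j$ convex. This form retains an energy identity when the error is divided by its own exponential decay rate. The identity forces the error to have a limiting direction. We then remove that direction and repeat the argument in one dimension fewer.

## Theoretical Analysis

We state the results here and prove them in the Appendix.

**Assumption 1 (Basic assumption).** *The polynomial $\rho$ has a simple root at $1$ and all its other roots lie in the open unit disc. Moreover, $\sigma(1)>0$, and $\rho,\sigma$ have no common root.*

These are the usual conditions of strong stability, positive step size and irreducibility. They are in force throughout.

**Definition 1.** *A run is a solution of (3) with arbitrary starting values. The standard run starts from $x_0=0$, takes a fixed number (at least $r-1$) of plain steps $x_{t+1}=\mathcal G(x_t)$, and then follows (3). The support at time $t$ is that of $\mathcal G(x_t)$. A run, or a solution of (2), settles if the sign vector of $\mathcal G(x_t)$ is eventually constant.*

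**Theorem 1 (Exact Settling Criterion).** *The following are equivalent.*

*(a) For every $\mu\in[0,1]$, all roots of $P_\mu$ are real and nonnegative.*

*(b) On every instance of (1), every run converges linearly to a minimizer, settles, and has eventually monotone coordinates.*

*(c) The standard run settles on every instance with invertible $\Phi$ and $L=\|\Phi\|_2^2$.*

We call these schemes *settling*. Since (b) allows arbitrary starting values, any finite number of learned layers may precede the recursion.

The counterexamples for the other schemes are degenerate. However, their threshold crossings are strict, so any prescribed finite number of support changes persists on an open set of observations $y$.

**Corollary 1 (The 2NO Region).** *Let $\alpha>0$ and $|\beta|<1$. Then 2NO is settling if and only if*

$$\beta\le0\quad\text{and}\quad\sqrt\alpha+\sqrt{-\beta}\le1 .$$

ISTA is the corner $(\alpha,\beta)=(1,0)$. Along a direction of normalized curvature $\mu$, it contracts the error by the factor $1-\mu$. No other settling scheme does as well.

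**Corollary 2 (Speed Barrier).** *For a settling scheme other than ISTA, the largest root of $P_\mu$ exceeds $1-\mu$ for every $\mu\in(0,1)$.*

**Corollary 3 (Order of Accuracy).** *Settling schemes of arbitrarily high classical order exist. No Adams–Bashforth method with two or more steps is settling at any step size.*

The last two results cover the ODE and the number of changes before settling.

**Theorem 2 (Settling of the ODE).** *On every instance of (1), every solution of (2) converges to a minimizer and settles.*

**Theorem 3 (Exponentially Many Supports).** *For every settling scheme and every $n\ge3$, there is an instance with invertible $\Phi\in\mathbb R^{n\times n}$ on which the standard run visits at least $2^{n-2}$ supports. The same holds for the solution of (2) with $x(0)=0$.*

Theorem 3 is a counterpart, at fixed $\lambda$, of the exponential lower bound for the regularization path (Mairal and Yu 2012).

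## A Worked Example

Kong et al. initialize 2NO at $(\alpha,\beta)=(1,-\frac12)$, with one plain first layer. Take

$$a=(1,1,-1)^\top,\quad \Phi=I-\tfrac16aa^\top,\quad y=(3,1,1)^\top,\quad\lambda=L=1 .$$

Then $M=\frac14aa^\top$, and the unique minimizer is $(2,0,0)^\top$. Put $v=\frac12a^\top x-1$. For $|v|\le4$,

$$\mathcal G(x)=\big(2+\tfrac12v,\ \tfrac12v_+,\ \tfrac12(-v)_+\big)^\top .$$

The 2NO run has $v_0=-1$, $v_1=-\frac12$ and $v_{t+1}=v_t-\frac12v_{t-1}$. Hence $v_t=-2^{-t/2}\cos(\pi t/4)$, whereas ISTA gives $v_t=-2^{-t}$. The supports are as follows.

| $t \bmod 8$ | 7, 0, 1 | 2, 6 | 3, 4, 5 |
|---|---|---|---|
| 2NO | $\{1,3\}$ | $\{1\}$ | $\{1,2\}$ |
| ISTA | $\{1,3\}$ | $\{1,3\}$ | $\{1,3\}$ |

Both runs converge, but only ISTA settles. Its final support is larger than that of the minimizer, so Theorem 1 cannot be strengthened to exact support recovery.

## Conclusion and Further Work

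A root condition on $\rho+\mu\sigma$ decides whether a stationary HNO network stops changing its support on every Lasso problem. The condition permits any order of accuracy and excludes acceleration over ISTA. Our results do not cover nonsymmetric learned matrices, or coefficients and thresholds that vary in all layers. We also leave open whether the number of support changes of a settling scheme is bounded in terms of $n$ alone.

## References

Agmon, S. 1982. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press.

Balavoine, A.; Romberg, J.; and Rozell, C. J. 2012. Convergence and rate analysis of neural networks for sparse approximation. *IEEE Trans. Neural Netw. Learn. Syst.*, 23(9).

Bareilles, G.; and Iutzeler, F. 2020. On the interplay between acceleration and identification for the proximal gradient algorithm. *Comput. Optim. Appl.*, 77.

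Dahlquist, G. 1978. G-stability is equivalent to A-stability. *BIT*, 18.

Dedieu, J.-P. 1992. Obreschkoff's theorem revisited: what convex sets are contained in the set of hyperbolic polynomials? *J. Pure Appl. Algebra*, 81(3).

Fadili, J.; Malick, J.; and Peyré, G. 2018. Sensitivity analysis for mirror-stratifiable convex functions. *SIAM J. Optim.*, 28(4).

Fell, H. J. 1980. On the zeros of convex combinations of polynomials. *Pacific J. Math.*, 89(1).

Goujaud, B.; Taylor, A.; and Dieuleveut, A. 2023. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

Gregor, K.; and LeCun, Y. 2010. Learning fast approximations of sparse coding. In *ICML*.

Griewank, A.; Hasenfelder, R.; Radons, M.; and Streubel, T. 2017. Integrating Lipschitzian dynamical systems using piecewise algorithmic differentiation. arXiv:1701.00745.

Hale, E. T.; Yin, W.; and Zhang, Y. 2008. Fixed-point continuation for $\ell_1$-minimization: methodology and convergence. *SIAM J. Optim.*, 19(3).

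Kong, L.; Sun, W.; Shang, F.; Liu, Y.; and Liu, H. 2022. HNO: High-order numerical architecture for ODE-inspired deep unfolding networks. In *AAAI*.

Kurdyka, K.; Mostowski, T.; and Parusiński, A. 2000. Proof of the gradient conjecture of R. Thom. *Ann. of Math.*, 152(3).

Liang, J.; Fadili, J.; and Peyré, G. 2017. Activity identification and local linear convergence of forward–backward-type methods. *SIAM J. Optim.*, 27(1).

Mairal, J.; and Yu, B. 2012. Complexity analysis of the Lasso regularization path. In *ICML*.

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

O'Donoghue, B.; and Candès, E. 2015. Adaptive restart for accelerated gradient schemes. *Found. Comput. Math.*, 15.

Pasechnyuk-Vilensky, D.; and Takáč, M. 2026. Two answers on heavy-ball dynamics. arXiv:2610.09912.

Patrinos, P.; and Bemporad, A. 2013. Proximal Newton methods for convex composite optimization. In *IEEE CDC*.

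Tao, S.; Boley, D.; and Zhang, S. 2016. Local linear convergence of ISTA and FISTA on the LASSO problem. *SIAM J. Optim.*, 26(1).

Telgarsky, M. 2016. Benefits of depth in neural networks. In *COLT*.

Xie, X.; and Seung, H. S. 2003. Equivalence of backpropagation and contrastive Hebbian learning in a layered network. *Neural Comput.*, 15(2).

Zames, G.; and Falb, P. L. 1968. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 6(1).

## Appendix

We write $|\cdot|$ for the Euclidean norm and $\Delta=\mathsf S-1$. The constants $C>0$ and $q\in(0,1)$ are independent of $t$ and may change from line to line.

A sequence $(a_t)_{t\ge0}$ is *tempered* if $\limsup|a_t|^{1/t}\le1$, and *negligible* if this limit is less than $1$. We write $a\simeq a'$ if $a-a'$ is negligible. The product of a tempered and a negligible sequence is negligible.

### A. Preliminaries

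A *potential* on a Euclidean space is a convex function $\psi$ with 1-Lipschitz gradient, together with finitely many affine functions called *walls*, such that $\nabla\psi$ is affine on every cell. Here a *cell* is a nonempty set obtained by prescribing a sign in $\{-,0,+\}$ for each wall.

We call the closures of the full-dimensional cells *pieces*. They cover the space, and on each of them $\psi$ has a constant Hessian $0\preceq A\preceq I$. The function $F=\frac12|\cdot|^2-\psi$ is a potential with the same walls. A potential is *conic* if its walls are linear and $\psi(w)=\frac12\langle w,Aw\rangle$ on each piece.

The function $\psi$ in (4) is a potential with walls $[M^{1/2}w+b]_i\pm\theta$. The cell of $w_t$ determines the sign vector of $\mathcal G(x_t)$.

We use three elementary facts. The first two are Łojasiewicz inequalities.

**(P1)** If $\psi$ is conic and $H$ is a linear combination of $\psi$ and $F$, then $|H|\le C|\nabla H|^2$. Indeed, a symmetric matrix $Q$ with pseudoinverse $Q^\dagger$ satisfies $|\langle w,Qw\rangle|\le\|Q^\dagger\||Qw|^2$, and there are finitely many pieces.

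**(P2)** If $F$ has a minimizer, then $F-\min F\le C|\nabla F|^2$ on each closed ball. On a piece containing a minimizer, use the preceding estimate centered there. On any other piece, $|\nabla F|$ has a positive lower bound within the ball.

**(P3)** For each point $e$ there is a conic potential $\psi_e$ such that $\nabla\psi(e+d)=\nabla\psi(e)+\nabla\psi_e(d)$ for small $d$. Its walls are the linear parts of the walls vanishing at $e$, and its Hessians are those of the pieces containing $e$. It is given by

$$\psi_e(d)=\lim_{\epsilon\downarrow0}\epsilon^{-2}\big[\psi(e+\epsilon d)-\psi(e)-\epsilon\langle\nabla\psi(e),d\rangle\big].$$

**Lemma 1 (Positive memory).** *Assume (a). All roots of $P_\mu$ lie in $[0,1]$, and in $[0,1)$ if $\mu>0$. There are nodes $1>c_1>\dots>c_r=0$ and numbers $m_{0j},m_{1j}\ge0$ with $m_{0j}+m_{1j}>0$ such that, for $R(z)=\prod_j(z-c_j)$,*

$$\frac{P_i(z)}{R(z)}=1-\sum_{j=1}^r\frac{m_{ij}}{z-c_j},\qquad i=0,1.\tag{7}$$

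*For any potential, every solution of (5) has the form (6) with $\Psi_j=m_{0j}\psi+m_{1j}F$.*

*Proof.* Let $\zeta_1(\mu)\ge\dots\ge\zeta_r(\mu)$ be the roots of $P_\mu$. They are continuous in $\mu$. By coprimality, no number is a root for two different values of $\mu$. So each $\zeta_j$ is strictly monotone, and its range is a nondegenerate interval $I_j$. Since $\zeta_1(0)=1$ and $\zeta_1'(0)=-\sigma(1)/\rho'(1)<0$, the first claim follows.

A point of $I_j\cap I_{j+1}$ is a multiple root of some $P_\mu$, hence a zero of $\rho'\sigma-\rho\sigma'$. This polynomial is nonzero at $1$, so the intersection is finite. Therefore $\max I_{j+1}\le\min I_j$.

Put $c_j=\min I_j$ for $j<r$ and $c_r=0$. Then $(-1)^jP_i(c_j)\ge0$ and $(-1)^{j-1}R'(c_j)>0$. Thus (7) holds with $m_{ij}=-P_i(c_j)/R'(c_j)\ge0$. Coprimality gives $m_{0j}+m_{1j}>0$.

Finally, solve the recursions for $s_j$ in (6) with zero initial values. By (7),

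$$R(\mathsf S)\Big(w-\sum_js_j\Big)=P_0(\mathsf S)k+P_1(\mathsf S)g=0 .$$

So $w-\sum_js_j$ is a combination of the sequences $c_j^t$, where $0^0=1$. It can be absorbed into the initial values $s_{j,0}$. ∎

The next lemma uses exponential weights in the manner of Agmon (1982).

**Lemma 2 (Exponential decay).** *Let $d_t\ge0$ be tempered and $\epsilon_t\ge0$ be negligible. Suppose that*

$$d_t\le V_{t+1}-V_t+\epsilon_t,\qquad |V_t|\le C\sum_{\tau\ge0}q^{|t-\tau|}d_\tau+\epsilon_t .$$

*Then $d$ is negligible.*

*Proof.* Fix $T$ and put $\omega_t=\exp(\delta(T-|t-T|))$. Then $\omega_0=1$, $\omega_t\le\exp(\delta t)$ and $\omega_t\le\exp(\delta|t-\tau|)\,\omega_\tau$. For small $\delta>0$, summation by parts gives

$$\sum_t\omega_td_t\le|V_0|+2\delta\sum_t\omega_t|V_t|+\sum_t\omega_t\epsilon_t\le C+C\delta\sum_t\omega_td_t ,$$

with $C$ independent of $T$ and $\delta$. All sums converge because $d$ and $V$ are tempered. If $C\delta\le\frac12$, we obtain $\exp(\delta T)d_T\le2C$ for every $T$. ∎

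### B. The Energy Identity

Assume (a), and let $w$ solve (5) for a potential $\psi$. Let $\zeta>0$, where $\zeta=1$ unless $\psi$ is conic. Suppose that $p_t=\zeta^{-t}w_t$ is tempered. Rescaling the $s_j$ in the same way gives

$$p_t=\sum_js_{j,t},\qquad\zeta s_{j,t+1}=c_js_{j,t}+\nabla\Psi_j(p_t).\tag{8}$$

Each $s_j$ is tempered. To see this, apply $\prod_{i\ne j}(\zeta\mathsf S-c_i)$ to the first equation. Its right side becomes $R'(c_j)s_j$ plus a finite combination of shifts of the sequences $\nabla\Psi_i(p)$.

Set $p_t=p_0$ for $t<0$, and let $\kappa_j=\zeta-c_j$. For $\kappa_j\ne0$, define an average over the past or the future by

$$(\mathcal A_ja)_t=\begin{cases}(1-c_j/\zeta)\sum_{l\ge0}(c_j/\zeta)^l\,a_{t-1-l},&c_j<\zeta,\\ (1-\zeta/c_j)\sum_{l\ge0}(\zeta/c_j)^l\,a_{t+l},&c_j>\zeta.\end{cases}$$

In both cases $(\zeta\mathsf S-c_j)\mathcal A_j=\kappa_j$, or equivalently

$$\zeta\Delta\mathcal A_j=\kappa_j(1-\mathcal A_j).\tag{9}$$

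Hence $\kappa_js_j-\mathcal A_j\nabla\Psi_j(p)$ is a constant vector times $(c_j/\zeta)^t$. It is tempered, so it vanishes if $c_j>\zeta$. In either case,

$$s_j\simeq\kappa_j^{-1}\mathcal A_j\nabla\Psi_j(p),\qquad\zeta\Delta s_j\simeq(1-\mathcal A_j)\nabla\Psi_j(p).\tag{10}$$

The operators $1-\mathcal A_j$ play the role of the multipliers of Zames and Falb (1968).

For the rest of this section, suppose that $\zeta$ is not a node. Define

$$\chi_{j,t}=\langle p_t,\nabla\Psi_j(p_t)\rangle-\Psi_j(p_t),\qquad V_t=\tfrac12|p_t|^2-\sum_j\kappa_j^{-1}(\mathcal A_j\chi_j)_t,$$

$$B_{j,t}=\Psi_j(p_t)-\langle p_t,(\mathcal A_j\nabla\Psi_j(p))_t\rangle+(\mathcal A_j\chi_j)_t,$$

$$H=\tfrac12|\cdot|^2-\sum_j\kappa_j^{-1}\Psi_j=\frac{P_0(\zeta)\psi+P_1(\zeta)F}{R(\zeta)} .$$

The number $B_{j,t}$ is the $\mathcal A_j$-average over $\tau$ of

$$\Psi_j(p_t)-\Psi_j(p_\tau)-\langle\nabla\Psi_j(p_\tau),p_t-p_\tau\rangle .$$

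By convexity and smoothness, this expression lies between $0$ and $C|p_t-p_\tau|^2$.

**Lemma 3 (Energy identity).** *If $\zeta$ is not a node, then*

$$\Delta V\simeq\tfrac12|\Delta p|^2+\zeta^{-1}\sum_jB_j,\qquad V\simeq-H(p)-\sum_j\kappa_j^{-1}B_j .\tag{11}$$

*If also $|H(p_t)-H_*|\le C|\nabla H(p_t)|^2$ for some constant $H_*$, then $p\simeq e$ for a constant vector $e$ with $\nabla H(e)=0$.*

*Proof.* By (9),

$$\Delta V=\tfrac12|\Delta p|^2+\langle p,\Delta p\rangle-\zeta^{-1}\sum_j(1-\mathcal A_j)\chi_j .$$

Substituting $\zeta\Delta p\simeq\sum_j(1-\mathcal A_j)\nabla\Psi_j(p)$ gives the first relation in (11). For the second, express $\mathcal A_j\chi_j$ through $B_j$ and use $p\simeq\sum_j\kappa_j^{-1}\mathcal A_j\nabla\Psi_j(p)$.

That last relation also gives

$$\nabla H(p)\simeq\sum_j\kappa_j^{-1}(\mathcal A_j-1)\nabla\Psi_j(p).$$

Now $|p_t-p_\tau|^2$ is at most $|t-\tau|$ times the sum of the squared increments between $t$ and $\tau$. Since the averaging weights decay geometrically, we get

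$$|\nabla H(p_t)|^2+\sum_jB_{j,t}\le C\sum_{\tau\ge0}q^{|t-\tau|}|\Delta p_\tau|^2$$

up to a negligible term. Lemma 2 applies to $V+H_*$ and $d=\frac12|\Delta p|^2$. Thus $\Delta p$ is negligible, so $p\simeq e$, and the last display gives $\nabla H(e)=0$. ∎

### C. The Limiting Direction

The next lemma is an analogue, for piecewise quadratic multistep systems, of the gradient conjecture proved by Kurdyka, Mostowski, and Parusiński (2000).

**Lemma 4.** *Assume (a), and let $w$ solve (5) for a conic potential. Either $w_t=0$ for all $t\ge1$, or $w_t/|w_t|$ converges to a unit vector $e$ with $\nabla\psi(e)\in\mathbb Re$.*

*Proof.* Let $\zeta_*=\limsup|w_t|^{1/t}$. It is finite because $|\nabla\psi(w)|\le|w|$.

*Case 1: $\zeta_*=0$.* Take any $\zeta>0$ below all positive nodes, so that $p_t\to0$. The only node below $\zeta$ is $c_r=0$. Hence (10) and (11) are equalities for $t\ge1$. So $V_t$ is nondecreasing with limit $0$, and $V_t\le0$.

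Homogeneity gives $\chi_j=\Psi_j(p)\ge0$, and $\kappa_j<0$ for $j<r$. It follows that $\frac12|p_t|^2\le\zeta^{-1}\Psi_r(p_{t-1})$, that is,

$$\tfrac12|w_t|^2\le\zeta\,\Psi_r(w_{t-1}).$$

Letting $\zeta\downarrow0$ gives $w_t=0$.

In the other two cases we take $\zeta=\zeta_*$. Then $p$ is tempered but not negligible.

*Case 2: $\zeta_*>0$ is not a node.* By (P1) and Lemma 3, $p$ differs from a constant vector by a negligible sequence.

*Case 3: $\zeta_*=c_i>0$.* Suppose $m_{0i}>0$. Otherwise $m_{1i}>0$, and the same argument applies with $(\psi,P_0)$ and $(F,P_1)$ exchanged. Write $k=\nabla\psi(p)$ and $g=\nabla F(p)$. Since $\zeta\Delta s_i=\nabla\Psi_i(p)$, relations (8) and (10) give

$$m_{0i}k+m_{1i}g\simeq\mathcal L_0k+\mathcal L_1g,\qquad \mathcal L_a=\zeta\Delta+\sum_{j\ne i}m_{aj}(\mathcal A_j-1).\tag{12}$$

For any sequence $u$, the value $(\mathcal L_au)_t$ is a nonnegative combination of differences $u_\tau-u_t$.

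Put $\varphi=\psi(p)-\frac12|k|^2=\frac12\langle k,g\rangle$. Since $0\preceq A\preceq I$ on each piece, (P1) gives $0\le\varphi\le C|k|^2$. A convex function with 1-Lipschitz gradient satisfies (Nesterov 2004, Theorem 2.1.5)

$$\psi(p_\tau)\ge\psi(p_t)+\langle k_t,p_\tau-p_t\rangle+\tfrac12|k_\tau-k_t|^2 .$$

This rearranges to $\langle k_t,g_\tau-g_t\rangle\le\varphi_\tau-\varphi_t$. Also, $\langle k_t,k_\tau-k_t\rangle\le\frac12|k_\tau|^2-\frac12|k_t|^2$. Taking the inner product of (12) with $k_t$ therefore yields

$$m_{0i}|k|^2\le\mathcal L_0\big(\tfrac12|k|^2\big)+\mathcal L_1\varphi$$

up to a negligible term.

By (9), $\mathcal L_a=\zeta\Delta\big(1-\sum_{j\ne i}m_{aj}\kappa_j^{-1}\mathcal A_j\big)$. So the right side equals $\Delta\tilde V$, where $|\tilde V_t|\le C\sum_{\tau\in\mathbb Z} q^{|t-\tau|}|k_\tau|^2$. The terms with $\tau<0$ are negligible. Lemma 2 now shows that $k$ is negligible.

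By (5), $P_1(\zeta\mathsf S)p=\sigma(\zeta\mathsf S)k\simeq0$. If $u$ is tempered and $(\mathsf S-c)u\simeq0$ with $c\ge0$ and $c\ne1$, then $u\simeq0$. This follows by summing over the past when $c<1$ and over the future when $c>1$. Removing all such factors leaves $\Delta^Np\simeq0$ for some $N$. So $p$ differs from a polynomial in $t$ by a negligible sequence.

*Conclusion in Cases 2 and 3.* The constant or polynomial is nonzero, because $p$ is not negligible. Thus $t^{-l}p_t\to e\ne0$ for some integer $l\ge0$. Dividing (5) by $t^l\zeta^t$ and passing to the limit gives

$$\rho(\zeta)e+\sigma(\zeta)\big(e-\nabla\psi(e)\big)=0 .$$

Coprimality forces $\sigma(\zeta)\ne0$, so $\nabla\psi(e)\in\mathbb Re$. Normalizing $e$ completes the proof. ∎

**Lemma 5 (Removing a direction).** *Assume (a). Every solution of (5) for a conic potential eventually stays in one cell.*

*Proof.* We use induction on the dimension. The claim is clear in dimension zero, and when $w$ is eventually zero. Otherwise take $e$ from Lemma 4, with $\nabla\psi(e)=ce$. Let $\Pi$ be the orthogonal projection onto $e^\perp$. Every wall that does not vanish at $e$ eventually has constant sign along $w_t$.

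The Hessian $A$ of any piece containing $e$ satisfies $Ae=ce$. Being symmetric, it commutes with $\Pi$. For large $t$, the point $w_t$ lies in such a piece. Moreover, each wall vanishing at $e$ takes the same value at $w_t$ and $\Pi w_t$. Therefore

$$\Pi\nabla\psi(w_t)=\Pi Aw_t=A\Pi w_t=\nabla\psi_e(\Pi w_t).$$

So a tail of $\Pi w$ solves (5) for the conic potential $\psi_e$ restricted to $e^\perp$. By induction, the remaining walls eventually have constant signs as well. ∎

### D. Proof of Theorem 1: (a) Implies (b)

Let $\psi$ be given by (4). Since $\eta_\theta$ differs from the identity by a bounded function, $\nabla F(w)=(I-M)w+O(1)$. In an eigenbasis of $I-M$, the component $u$ of $w$ with eigenvalue $\mu$ satisfies $P_\mu(\mathsf S)u=O(1)$. By Lemma 1, $w$ grows at most polynomially and is therefore tempered.

The zeros of $\nabla F$ are exactly the points $M^{1/2}x$ with $\mathcal G(x)=x$. They form a nonempty bounded set, so the convex function $F$ is coercive.

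Apply (11) with $\zeta=1$. All $\kappa_j$ are positive, and $H=\sigma(1)F/R(1)$ is a positive multiple of $F$. The first relation bounds $V$ from below. The second then bounds $F(w_t)$ from above, so $w$ is bounded. By (P2) and Lemma 3, $w\simeq w_*$ with $\nabla F(w_*)=0$.

It follows that $\mathcal G(x_t)\simeq x_*$, where $x_*=\eta_\theta(M^{1/2}w_*+b)$ minimizes (1). Moreover,

$$P_1(\mathsf S)(x-x_*)=\sigma(\mathsf S)(\mathcal G(x)-x_*).$$

The roots of $P_1$ lie in $[0,1)$, so $x\simeq x_*$. This is linear convergence.

By (P3) and $\rho(1)=0$, a tail of $w-w_*$ solves (5) for the conic potential $\psi_{w_*}$. Lemma 5 fixes the signs of the walls through $w_*$, and convergence fixes the others. Hence the run settles.

From then on, $\mathcal G(x_t)-x_*=JM(x_t-x_*)$ for a coordinate projection $J$. The eigenvalues $\mu_1,\dots,\mu_n$ of $I-JM$ are those of $I-JMJ$, so they lie in $[0,1]$. Each coordinate of $x-x_*$ is eventually annihilated by $\prod_iP_{\mu_i}(\mathsf S)$. It is thus eventually a combination of terms $t^l\zeta^t$ with $0<\zeta<1$, and so it is eventually monotone. ∎

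The implication from (b) to (c) is immediate.

### E. Proof of Theorem 1: (c) Implies (a)

We use the word "run" also when $\mathcal G$ is replaced by another map. Two constructions are needed here and in Section G.

**Realization.** Let $M$ be singular with $0\preceq M\prec I$, and let $d\in\mathbb R^n$. Take $\Phi=(I-M)^{1/2}$, $L=1=\|\Phi\|_2^2$ and $y=\Phi^{-1}(d+\lambda\mathbf 1)$. Then $\mathcal G(x)=(Mx+d)_+$ whenever all entries of $Mx+d$ are at least $-2\lambda$. So any run of $x\mapsto(Mx+d)_+$ along which $Mx_t$ is bounded is a Lasso run for large $\lambda$.

**A slow clock.** For small $\nu>0$, the polynomial $P_\nu$ has a simple real root $\zeta_\nu<1$ with $\zeta_\nu=1-O(\nu)$. Its other roots stay in a fixed disc of radius less than $1$. For the standard run of $u\mapsto u+\nu(1-u)$, the sequence $u-1$ obeys the recursion $P_\nu$ with starting values $-1+O(\nu)$. Hence, uniformly in $t$,

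$$u_t=1-C_\nu\zeta_\nu^t+O(\nu q^t),\qquad C_\nu\to1\ \text{ as }\nu\downarrow0.\tag{13}$$

Now suppose that (a) fails. The oscillating root need not be dominant, so we must steer the standard run exactly onto its mode.

*Step 1: a decaying oscillation.* The set of $\mu\in[0,1]$ for which $P_\mu$ has a root outside $[0,\infty)$ is nonempty and relatively open. Let $\mu_0<1$ be its infimum.

For small $\mu>0$, all roots lie in the open unit disc. For $0<\mu\le\mu_0$ they are nonnegative, and they cannot cross $1$ because $P_\mu(1)>0$. So they still lie in the open disc for $\mu$ slightly above $\mu_0$. Also, $P_\mu(0)=0$ for at most one $\mu$. We can therefore fix $\mu\in(0,1)$ such that $P_\mu(0)\ne0$ and $P_\mu$ has a root $\zeta\notin[0,\infty)$ with $|\zeta|<1$.

*Step 2: transient inputs.* Fix a small $\nu$. By (13), the clock eventually increases strictly to $1$. Choose $T$ beyond the plain steps so that each of the values $u_T,\dots,u_{T+r-1}$ is less than $1$ and is taken only once.

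Place two knots on each side of each of these values, within an interval containing neither $1$ nor any other clock value. Call the knots $\vartheta_1,\dots,\vartheta_{4r}$. Combinations of the functions $(\vartheta_l-u)_+$ include a trapezoid around each chosen value. Evaluated along the clock, they produce every sequence supported in $\{T,\dots,T+r-1\}$.

For $a\in\mathbb R^{4r}$ and $\epsilon\ge0$, consider the standard run of $\nabla\psi$ on $\mathbb R^2$, where

$$\psi(u,v)=\frac{u^2-\nu(u-1)^2}2+\frac{1-\mu}2v^2+\frac\epsilon2\sum_l(\vartheta_l-u+a_lv)_+^2 .$$

At $\epsilon=0$ this is a stable linear recursion converging to $(1,0)$. For $|a|\le1$, the last sum vanishes on a fixed neighborhood of $(1,0)$. By stability and continuity, there is $T_1\ge T+r$ such that, for all small $\epsilon$ and $a$, the run stays in that neighborhood from time $T_1$ on.

Fix a small $\epsilon>0$ with $\epsilon<\mu$ and $4r\epsilon<\nu$, such that for $a=0$ every $u_t$ remains strictly on its original side of every knot. For $a=0$ we have $v\equiv0$.

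*Step 3: steering.* The map $a\mapsto(v_{T_1},\dots,v_{T_1+r-1})$ is smooth near $0$ and vanishes there. The first variation $v'$ in a direction $a'$ satisfies

$$P_\mu(\mathsf S)v'=\sigma(\mathsf S)\phi,\qquad\phi_t=\epsilon\sum_la'_l(\vartheta_l-u_t)_+ .$$

By Step 2, $\phi$ can be any sequence supported in $\{T,\dots,T+r-1\}$. For such $\phi$ we have $v'_t=0$ for $t\le T$.

Suppose the $r$ terminal values of $v'$ vanish. Then $v'$ has finite support, and

$$P_\mu(z)\sum_tv'_tz^{-t}=\sigma(z)\sum_t\phi_tz^{-t}.$$

Since $P_\mu$ is coprime to $z\sigma(z)$, it divides $\sum_t\phi_tz^{T+r-1-t}$. This polynomial has degree less than $r$, so $\phi=0$.

The derivative of our map therefore has rank $r$. By the inverse function theorem, there are arbitrarily small $a$ and $\delta>0$ with

$$v_t=\delta\operatorname{Re}\zeta^{t-T_1}\qquad(t\ge T_1).$$

This sequence takes both signs infinitely often.

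*Step 4: a Lasso instance.* Write

$$(1-\mu)v^2=\epsilon v_+^2+\epsilon(-v)_+^2+(1-\mu-\epsilon)v^2 .$$

Complete the square in the first term of $\psi$. Rewrite both full squares using the identity $s^2=\frac12(C+s)_+^2+\frac12(C-s)_+^2-C^2$, valid for $|s|\le C$. On a ball containing the run, this gives

$$\psi(w)=\tfrac12|(Uw+d)_+|^2+\text{const},\qquad w=(u,v),$$

where $U$ has $n=4r+6$ rows and two columns. For small $a$,

$$U^\top U=\begin{pmatrix}1-\nu&0\\0&1-\mu+\epsilon\end{pmatrix}+\epsilon\sum_l\begin{pmatrix}1&-a_l\\-a_l&a_l^2\end{pmatrix}\prec I .$$

Put $M=UU^\top$. The standard run of $x\mapsto(Mx+d)_+$ satisfies $U^\top x_t=(u_t,v_t)$, and the realization above makes it a Lasso run. One coordinate of $\mathcal G(x_t)$ is $\sqrt\epsilon\,(v_t)_+$. So the run does not settle, and (c) fails. ∎

### F. Proofs of the Corollaries

*Corollary 1.* For $\beta\ne0$, Assumption 1 holds and $P_\mu(z)=z^2-(1-\beta-\mu\alpha)z-\beta$. Its roots are nonnegative for all $\mu\in[0,1]$ exactly when $\beta<0$ and $1-\beta-\alpha\ge2\sqrt{-\beta}$. For $\beta=0$, use $r=1$, where the root is $1-\mu\alpha$. ∎

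*Corollary 2.* If $1-\mu\le c_1$, then $\zeta_1(\mu)>\zeta_1(1)\ge c_1\ge1-\mu$. Otherwise (7) and $P_0(1)=0$ give

$$\frac{P_\mu(1-\mu)}{R(1-\mu)}=1-\sum_j\frac{(1-\mu)m_{0j}+\mu m_{1j}}{1-\mu-c_j}\le1-\sum_j\frac{m_{0j}}{1-c_j}=0 .$$

Equality requires $m_{1j}=0$ and $c_jm_{0j}=0$ for all $j$. This forces $r=1$ and $P_1(z)=z$, which is ISTA. In every other case $P_\mu(1-\mu)<0$, so $P_\mu$ has a larger root. ∎

*Corollary 3.* Let $\rho$ have $r$ distinct positive roots, the largest being $1$. Let $\sigma$ be $h$ times the Taylor polynomial of degree $r-1$ of $\rho(z)/\log z$ at $1$. This gives a method of order at least $r$ with step size $h$. For small $h>0$, all $P_\mu$ have simple positive roots. Cancelling any common factor of $\rho$ and $\sigma$ preserves both properties.

Adams–Bashforth methods have $\rho=z^{r-1}(z-1)$ and $\sigma(0)\ne0$. For $r\ge3$, the multiple root at $0$ contradicts the inequality $\zeta_{r-1}(0)\ge c_{r-1}>0$ from Lemma 1. For $r=2$, we have $P_\mu(0)=-\mu h/2<0$ when $\mu>0$, so one root is negative. ∎

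### G. Proofs of Theorems 2 and 3

*Theorem 2.* The curve $w=M^{1/2}x$ solves $\dot w=-\nabla F(w)$, and it is bounded because $F$ is coercive. By (P2), $F(w)-\min F$ decays exponentially, and so does $\int_t^\infty|\dot w|^2$. Hence $w$ converges to a minimizer $w_*$ of $F$. By (2), $x$ converges to the corresponding minimizer of (1).

By (P3) and the induction in Lemma 5, it remains to prove the continuous version of Lemma 4. Let $\psi$ be conic and let $w$ be a nonzero solution. Since $|\dot w|\le|w|$, the number $\mu=-\limsup t^{-1}\log|w(t)|$ is finite.

Put $p=\exp(\mu t)w$ and $H=F-\frac\mu2|\cdot|^2$. Then $\dot p=-\nabla H(p)$, and (P1) gives

$$\frac{d}{dt}H(p)=-|\dot p|^2\le-|H(p)|/C .$$

If $H(p)$ were ever negative, $|p|$ would grow exponentially, contrary to the choice of $\mu$. So $H(p)$ is nonnegative and decays exponentially. It follows that $p$ converges exponentially fast to a zero $e$ of $\nabla H$. The choice of $\mu$ gives $e\ne0$, and $\nabla\psi(e)=(1-\mu)e$. ∎

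*Theorem 3.* We combine the iterated tent map (Telgarsky 2016) with weak symmetric feedback (Xie and Seung 2003). For $X\in\mathbb R^n$, put $u=X_1-X_2$ and define the affine functions

$$\ell_{1,2}=1\pm\tfrac12\big(u+\nu(1-u)\big),\qquad\ell_3=2u-1,\qquad\ell_{i+1}=4X_i-2\ell_i-1\quad(3\le i<n).$$

If $X_i=(\ell_i)_+$ for all $i\ge3$, then $\ell_{i+1}=2|\ell_i|-1$. The map $s\mapsto2|s|-1$ sends both $(-1,0)$ and $(0,1)$ onto $(-1,1)$. So each of the $2^{n-2}$ strict sign vectors of $(\ell_3,\dots,\ell_n)$ arises in this way from some value $\bar u\in(0,1)$ of $u$.

Consider the standard run of $X\mapsto(\ell(X))_+$. For small $\nu$, both $\ell_1$ and $\ell_2$ stay positive and $u_t$ is the clock (13). Choose times $t_\nu\to\infty$ with $\zeta_\nu^{t_\nu}\to1-\bar u$ as $\nu\downarrow0$. Then $u_{t_\nu+j}\to\bar u$ for every fixed $j\in\mathbb Z$.

For $i\ge3$ we have $P_1(\mathsf S)X_i=\sigma(\mathsf S)(\ell_i)_+$. This is a stable linear filter whose weights sum to $\sigma(1)/P_1(1)=1$. By induction on $i$ and dominated convergence, $X_i$ is bounded uniformly in $t$ and $\nu$, and at the times $t_\nu+j$ it tends to the value determined by $\bar u$. Hence, for one sufficiently small $\nu$, all $2^{n-2}$ strict sign vectors occur within a finite time.

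It remains to make the weight matrix symmetric. Write $\ell(X)=(K+N)X+d$. Here $K$ is the symmetric block on the first two coordinates, with eigenvalues $0$ and $1-\nu$. The matrix $N$ is strictly lower triangular, and its first two rows are zero. Let

$$\Lambda=\operatorname{diag}(1,1,\delta,\dots,\delta^{n-2}),\qquad N_\delta=\Lambda N\Lambda^{-1},\qquad M=K+N_\delta+N_\delta^\top+\epsilon I,$$

where $\epsilon$ is chosen so that the least eigenvalue of $M$ is $0$.

As $\delta\downarrow0$, we have $N_\delta=O(\delta)$ and $\epsilon=O(\delta)$. Thus $0\preceq M\prec I$ for small $\delta$, and $\Lambda^{-1}M\Lambda\to K+N$. In the variables $X=\Lambda^{-1}x$, the map $x\mapsto(Mx+\Lambda d)_+$ becomes $X\mapsto(\Lambda^{-1}M\Lambda X+d)_+$. By continuity, the finitely many strict sign vectors persist for small $\delta$. The realization of Section E, applied on this finite time interval, gives the required instance.

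For the ODE, the same proof applies with the clock $u=1-\exp(-\nu t)$ and the filters $\dot X_i=(\ell_i)_+-X_i$. ∎
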